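# Recourse in Large Kidney Exchange Programs: The Limit Exists but Is Not Computable in General

Claude

*Autonomous unpublished manuscript*

**Abstract**

The selection problem asks which arcs of a compatibility graph should be crossmatched, within a budget, to maximize the expected number of transplants. We study it in random pools with finitely many types of participants and a budget proportional to the pool size. The optimal number of transplants per participant has a limit, and testing inside disjoint subsets of size $s$ approaches this limit as $s$ grows. Our main result is that the limit is not computable in general. For every maximum cycle length $K\ge2$ we construct one population, with fixed types, frequencies, compatibilities and budget, whose small vertex success probabilities are polynomials in a parameter $\theta$. No algorithm, given $\theta$ and $\varepsilon$, approximates its limit within $\varepsilon$, or finds a subset size that loses at most $\varepsilon$. The proof shows that all optimal selections in a balanced pool are lifts of the graph of types, and then uses the undecidability theorem behind the disproof of the Aldous–Lyons conjecture.

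## 1 Introduction: recourse in large pools

A kidney exchange program commits to a set of crossmatch tests before it learns which transplants can go ahead. The usual recourse schemes cut the pool into small disjoint groups and test inside each group. Smeulders, Bartier, Crama and Spieksma [2019] removed this restriction. In their *selection problem*, any set of at most $B$ arcs may be tested. They proved the problem NP-hard, and observed on pools of 25 pairs that it improves on subset recourse. They left two challenges: to solve larger instances, and to measure what the restricted schemes lose on them.

There is reason to hope that large pools are easy. Pools are commonly modelled by finitely many types, such as combinations of blood groups and sensitization levels. Without failures, the number of transplants per participant then tends to the value of a finite linear program. The same is true of recourse within subsets of any fixed size. One might expect a similar description of unrestricted recourse, or at least a way to decide when the subsets are large enough.

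We show that neither exists in general. Our contributions are the following.

- For every population with finitely many types, the selection problem has a limit value, which disjoint subsets of growing size approach (Section 3).
- For every $K\ge2$, there is a population whose limit is not a computable function of the single parameter that governs its vertex success probabilities. The loss of subset recourse is not computable either, and no computable family of upper bounds always converges to the limit (Section 4).
- The main tool is a structure theorem. For a large class of graphs of types, small and nearly equal success probabilities force every optimal selection in a balanced pool to be a lift of that graph (Section 5).

The population is artificial, has very many types, and has success probabilities close to zero. The result rules out general methods for large pools, whatever their running time. It does not say that the populations used in current simulations are hard.

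## 2 Problem statement

We discuss earlier work in Section 2.1, recall the selection problem in Section 2.2, and define large pools in Section 2.3.

### 2.1 Literature review

Internal recourse is due to Pedroso [2014], and subset recourse to Klimentova et al. [2016]. Without failures, Roth et al. [2007] and Ashlagi and Roth [2014] describe efficient exchanges in large pools. Dickerson et al. [2017] give a polynomial algorithm for a fixed number of types. With failures, Blum et al. [2013] treat pairwise exchanges with two tests per patient. Their problem is NP-hard, but it can be solved almost optimally in large random pools. That paper and Smeulders et al. [2019] are the closest to ours.

A separate line of work asks how many tests per vertex preserve almost all the value of testing everything; see Blum et al. [2015], Behnezhad et al. [2020], Azarmehr et al. [2024] and Behnezhad [2026]. There the budget grows as the tolerance shrinks. Here the budget per participant is fixed.

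Csóka [2012] proved an exact question about limits of sparse graphs undecidable. We need undecidability of *approximation*, which Bowen, Chapman, Lubotzky and Vidick [2024] and Bowen, Chapman and Vidick [2025] established for subgroup tests. We use their theorem as a black box. It has already been applied to neighborhood statistics [Lyons et al., 2025] and to quantum capacity [arXiv:2612.19998]. We know of no earlier application to matching under failures. The difficulty is that a test may impose arbitrary local rules, whereas a selection obeys one budget constraint and has a prescribed objective.

We also borrow three known devices. We sum over halting machines to obtain an uncomputable number [Specker, 1949]. We check computation tableaux by local rules [Naor and Stockmeyer, 1995]. Finally, we view permutations on the edges of a triangulated complex as an approximate covering [Dinur and Meshulam, 2022].

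### 2.2 The selection problem

Let $G=(V,A)$ be a compatibility graph. Transplants take place along vertex-disjoint cycles of length at most $K$, and chains of length at most $L$ that start at non-directed donors. Vertices and arcs succeed independently with given probabilities. For a *selection* $T\subseteq A$, let $f(T)$ be the expected maximum number of transplants that use only successful vertices and successful arcs of $T$.

We write $\mathrm{opt}(G,B)$ for the maximum of $f(T)$ subject to $|T|\le B$. We write $\mathrm{opt}_s(G,B)$ for the maximum when, in addition, every weakly connected component of $(V,T)$ has at most $s$ vertices.

### 2.3 Large pools

A *population* consists of:

- a finite set $I$ of types, with positive frequencies $\pi_t$ that sum to one;
- probabilities $r_{tu}$ of passing the preliminary screening, with $r_{tu}=0$ if $u$ is a type of non-directed donor;
- success probabilities $p_t$ for vertices and $p_{tu}$ for arcs;
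- a number $b>0$ of tests per participant.

The random pool $G_N$ has $N$ vertices with independent types drawn from $\pi$. Each arc from type $t$ to type $u$ is present independently with probability $r_{tu}$. The budget is $bN$.

**Example 1.** *Take one type, $K=2$, $b=2$, vertex success probability $p$, and no arc failures. The budget lets us arrange the pairs in rings and test both directions between neighbors. The number of transplants per pair is $2p^2-\frac43p^3$ for rings of length three and $2p^2-2p^3+p^4$ for rings of length four. For long rings it tends to $2p^2/(1+p)=2p^2-2p^3+2p^4-\cdots$. For small $p$, closing the odd ring helps and closing the even ring hurts. Our reduction uses both effects.*

## 3 The limit of the selection problem

A *design* $D$ is a finite directed graph with typed vertices, whose arcs all have $r_{tu}>0$. Let $n_t(D)$ count its vertices of type $t$, and let $f(D)$ be the value of selecting all its arcs. With $D$ ranging over the designs on at most $s$ vertices, up to isomorphism, define

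$$
\varphi_s=\max\Big\{\sum_D f(D)\lambda_D:\ \sum_D n_t(D)\lambda_D\le\pi_t\ \ \forall t,\quad \sum_D|A(D)|\lambda_D\le b,\quad \lambda\ge0\Big\}. \tag{1}
$$

The sequence $\varphi_s$ is nondecreasing and at most one. Let $\varphi$ be its limit.

**Theorem 1.** *For every population and all $K$, $L$ and $s$, in probability and in mean,*
$$\mathrm{opt}_s(G_N,bN)/N\to\varphi_s,\qquad \mathrm{opt}(G_N,bN)/N\to\varphi .$$

*Proof.* Fix $\delta\in(0,1)$. With probability tending to one, each type $t$ has $(1\pm\delta/2)\pi_tN$ vertices. We condition on such types.

The components of a selection are designs. Giving each component the weight $1/((1+\delta)N)$ is feasible in (1). Hence $\mathrm{opt}_s\le(1+\delta)\varphi_sN$ and $\mathrm{opt}\le(1+\delta)\varphi N$.

For the lower bound, fix a design $D$ on at most $s$ vertices, and a vertex set with at least $\delta\pi_tN/2$ members of each type $t$. Inside this set choose disjoint classes of the appropriate types, one for each vertex of $D$. Give them a common prime size $m=\Theta(N)$ and index each by $\mathbb Z_m$.

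The $m^2$ transversals that take element $\alpha+h\beta$ from class $h$, for $\alpha,\beta\in\mathbb Z_m$, pairwise share at most one vertex. They therefore carry copies of $D$ independently, each with a fixed positive probability. The probability that none does is at most $e^{-cN^2}$ for some $c>0$. By a union bound, with probability tending to one, every such set contains every such design.

Given an optimal $\lambda$ in (1), we can now greedily pack $\lfloor(1-\delta)\lambda_DN\rfloor$ disjoint copies of each $D$. This gives $\mathrm{opt}_s\ge(1-\delta)\varphi_sN-O(1)$. Since $\mathrm{opt}\ge\mathrm{opt}_s$ for all $s$, both limits hold in probability. They hold in mean because the ratios are bounded. □

If all $r_{tu}<1$, the same proof finds *induced* copies. Then $\varphi_s$ is also the limit of subset recourse, which tests all arcs inside each chosen subset, when all subsets of size at most $s$ are admitted and the budget is imposed. Its loss in large pools is therefore $\varphi-\varphi_s$.

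## 4 The complexity of the limit

Enumerate the Turing machines as $M_1,M_2,\dots$, each run on empty input. For a computable increasing sequence of positive integers $\ell_k$, fixed in Appendix A, let

$$\Omega=\sum_{k:\,M_k\text{ halts}}2^{-\ell_k}.$$

This number is not computable. Otherwise we could run all machines in parallel until those that have halted contribute more than $\Omega-2^{-\ell_k}$. If $M_k$ had not halted by then, it never would.

**Theorem 2.** *Let $K\ge2$ and $L\ge0$. Let $\rho\in(0,1]$ be rational, with $\rho=1$ if $K\ge4$. There are a rational $\theta_0>0$ and populations indexed by $\theta\in(0,\theta_0]$ with the following properties.*

- *The types, the screening probabilities $r_{tu}\in\{0,\frac12\}$ and the rational budget $b$ do not depend on $\theta$. All types are equally frequent, and there are no non-directed donors.*
- *Every arc succeeds with probability $\rho$. Each vertex success probability is a cubic polynomial $p_t(\theta)=\theta/\rho^2+O(\theta^2)$ with rational coefficients.*
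- *For some integer $g$, rational $c_0>0$ and polynomial $P$ with rational coefficients, the limit satisfies*
$$\varphi(\theta)=P(\theta)+c_0\,\Omega\,\theta^g+O(\theta^{g+1}). \tag{2}$$

With $\rho=1$ only vertices fail, as in the experiments of Smeulders et al. [2019]. For the populations of Theorem 2, consider the following task.

**Problem:** SPlimit

**Instance:** Rational numbers $\theta\in(0,\theta_0]$ and $\varepsilon>0$.

**Output:** A rational number within $\varepsilon$ of $\varphi(\theta)$.

**Corollary 3.** *No algorithm solves SPlimit. Moreover, for the same populations and inputs:*

1. *For no fixed $s$ can the loss $\varphi(\theta)-\varphi_s(\theta)$ be computed within $\varepsilon$.*
2. *No computable subset size $s(\theta,\varepsilon)$ guarantees $\varphi(\theta)-\varphi_s(\theta)\le\varepsilon$.*
3. *No computable pool size $N(\theta,\varepsilon)$ guarantees $|\mathbb E\,\mathrm{opt}(G_N,bN)/N-\varphi(\theta)|\le\varepsilon$.*
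4. *If an algorithm lists rational upper bounds on $\varphi(\theta)$ for each input $\theta$, then for some $\theta$ their infimum exceeds $\varphi(\theta)$.*

The last statement applies to every computable hierarchy of linear or semidefinite relaxations. In the rest of this section we construct the graph of types. The proofs are completed in Section 5.

### 4.1 Subgroup tests

An *action* assigns a permutation of a finite nonempty set $X$ to each of finitely many generators. Words in the generators and their inverses act on the right. Let $\|w\|$ be the fraction of points moved by $w$. It is subadditive, and invariant under conjugation and inversion.

A *test* consists of a finite set $W$ of words and a function $\kappa:2^W\to[0,1]\cap\mathbb Q$. The cost of a point $x$ is $\kappa(W_x)$, where $W_x=\{w\in W:xw=x\}$. The *value* of the test is the infimum, over all actions, of the average cost. A subgroup test takes this form when $\kappa$ is its rejection probability.

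**Theorem 4** (Bowen, Chapman, Lubotzky and Vidick [2024, Theorems 7.3 and 7.4]; Bowen, Chapman and Vidick [2025, Theorem 2.31]). *From $k$ one can compute a test $\mathcal T_k$ and a rational $\gamma_k>0$ with the following properties. If $M_k$ halts, some action has cost zero. Otherwise the value of $\mathcal T_k$ is at least $\gamma_k$.*

To keep the set of types fixed, we merge these tests into one.

**Proposition 5.** *There is a test with value $\alpha-\beta\Omega$, where $\alpha$ and $\beta>0$ are rational.*

*Proof.* See Appendix A. □

### 4.2 Word systems

A *word system* is a finite list of words, with repetitions allowed, together with a set $J$ of generators. The cost of an action is
$$\sum_{w\text{ in the list}}\|w\|+\sum_{\sigma\in J}(1-\|\sigma\|).$$

**Lemma 6.** *Let $(W,\kappa)$ be a test with value $\omega$, and let $M$ be a common denominator of the values of $\kappa$. There is a word system whose infimum cost is $M(2|W|+\omega)$. This infimum is approached by actions in which no generator of $J$ has a fixed point.*

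*Proof.* Add generators $w',w''$ for each $w\in W$, and $\zeta_F$ for each $F\subseteq W$. Call the following words *covering words*:
$$ww',\qquad w'w'',\qquad \zeta_F\prod_{w\in F}w''\prod_{w\notin F}w'.$$
The list has two parts.

- The first part has $M$ copies of each $w$ and each $w''$, $2M$ copies of each $w'$, and $M\kappa(F)$ copies of each $\zeta_F$.
- For each covering word $u$, put $M(2|W|+1)$ new generators $\sigma$ in $J$, and add the words $\sigma^{-1}u$ to the list.

*Lower bound.* We have $\|\sigma^{-1}u\|+1-\|\sigma\|\ge1-\|u\|$. So every point fixed by a covering word can be charged $M(2|W|+1)$.

Let $x$ be any other point. For each $w$, it is moved by at least one of $w,w'$ and by at least one of $w',w''$. If both members of some such pair move $x$, the first part of the list charges $x$ at least $M(2|W|+1)$. Otherwise $w''$ fixes $x$ for $w\in W_x$, and $w'$ fixes $x$ for $w\notin W_x$. Then $\zeta_{W_x}$ must move $x$. In every case the charge is at least $M(2|W|+\kappa(W_x))$.

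*Upper bound.* Given an action on $X$, attach one binary coordinate for each generator $w',w'',\zeta_F$. The old generators act on $X$ alone. The generators $w'$, $w''$ and $\zeta_F$ flip their own coordinates exactly when $xw=x$, $xw\ne x$ and $W_x=F$, respectively. No covering word then has a fixed point. Let each $\sigma\in J$ act as its covering word. The cost is the average of $M(2|W|+\kappa(W_x))$. □

### 4.3 The graph of types

An *$n$-lift* of an undirected graph $\Gamma$ replaces each vertex by $n$ copies and each edge by a perfect matching between the copies of its ends. Each walk in $\Gamma$ then defines a permutation of $\{1,\dots,n\}$. A cycle $Z$ of $\Gamma$ has $n(1-\|Z\|)$ lifts that are cycles of the same length. Let $c_h(H)$ count the cycles of length $h$ in $H$.

**Proposition 7.** *For every $K$ there are an odd $g>\max(K,20)$, a graph $\Gamma$ of girth at least $g-1$, and a number $\xi=\alpha'+\beta'\Omega$, with $\alpha'$ and $\beta'>0$ rational, such that:*

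1. *$\Gamma$ arises from a simple graph $\Gamma_0$ without isolated vertices by replacing each edge with a path of length at least two.*
2. *Every $n$-lift $H$ of $\Gamma$ satisfies $c_g(H)-c_{g-1}(H)\le\xi n$.*
3. *There are lifts with $c_{g-1}(H)=0$ and $c_g(H)/n$ arbitrarily close to $\xi$.*

*Proof.* Apply Lemma 6 to the test of Proposition 5. We may reduce all words cyclically and discard the empty ones. We build $\Gamma_0$ from a vertex $o$ as follows.

- For each generator $\sigma$, add a cycle $o,\sigma_1,\sigma_2,\sigma_3$.
- Each word in the list now traces a closed walk $u_0,\dots,u_{l-1}$ without backtracking, with $l\ge4$ and indices modulo $l$. Add a new cycle $v_0,\dots,v_{l-1}$ and a new hub. Join $v_h$ to $u_h$, to $u_{h+1}$ and to the hub. This attaches a triangulated disc along the walk.
- For each $\sigma\in J$, add twins $\sigma_1'$ and $\sigma_3'$. Join both to $o$ and to $\sigma_2$ by *short* edges, which form the *special cycle* of $\sigma$. Add the *long* edges $\sigma_1\sigma_1'$ and $\sigma_3\sigma_3'$.

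The only triangles are those of the discs and four twin triangles for each $\sigma\in J$. Let $\tau$ be their number, and let $\xi$ be $\tau$ minus the infimum cost of the word system.

Choose $m\ge7$ with $m\equiv3\pmod4$ and $g:=3m>K$. To obtain $\Gamma$, give short edges length $(g-1)/4$, long edges length $2m-(g-1)/4$, and all other edges length $m$.

Triangles now have length $g$, and special cycles have length $g-1$. Any other cycle of $\Gamma_0$ has at least four edges, not all short. Its length is at least $3(g-1)/4+m>g$.

A cycle of length at most $g$ in a lift projects to a cycle of the same length. Indeed, a repeated vertex would split the projection into two closed walks without backtracking, each of length at least $g-1$. Hence
$$\frac{c_g(H)-c_{g-1}(H)}n=\tau-\sum_{Z\text{ triangle}}\|Z\|-\sum_{Z\text{ special}}(1-\|Z\|). \tag{3}$$

*Statement 2.* Let $\sigma$ act by the permutation of its cycle $o,\sigma_1,\sigma_2,\sigma_3$. The boundary of a disc is a product of conjugates of its triangles, each used once. So $\|w\|$ is at most the sum of $\|Z\|$ over the disc of $w$. Likewise, $\|\sigma\|$ and the norm of its special cycle differ by at most the sum over its four twin triangles. The two sums in (3) therefore add up to at least the cost of this action.

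*Statement 3.* Take an action of nearly minimum cost in which no $\sigma\in J$ has a fixed point. Put $\sigma$ on the first edge of its cycle and identities on the other three. Give long edges the identity, and let short edges copy the edges that they parallel.

In each disc, put the identity on $u_hv_h$. Copy the permutation of $u_hu_{h+1}$ to $v_hu_{h+1}$ and to $v_hv_{h+1}$. Choose the spokes in turn so that every triangle except the last has the identity permutation. The last is conjugate to $w^{\pm1}$. Now $c_{g-1}(H)=0$, and (3) equals $\tau$ minus the cost of the action. □

## 5 The structure of optimal selections

Let $\Gamma=(I,E_\Gamma)$ be as in Proposition 7, and put $q=\rho^2$. The *balanced pool* $\Gamma[n]$ has $n$ vertices of each type and all arcs between adjacent types. Selecting both directions of each edge of a lift takes $2n|E_\Gamma|$ tests. We show that suitable success probabilities make all other selections inferior to the best lift.

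In this section, the constants $c,C>0$ and those in $O(\cdot)$ do not depend on $n$, on $\theta$ or on the selection.

### 5.1 The success probabilities

Let $d_t$ be the degree of $t$ in $\Gamma$.

**Lemma 8.** *There are rationals $a_t\in(0,1)$ and $h_t$, for $t\in I$, such that:*

1. *$a_ta_u=h_t+h_u$ for each edge $tu$.*
2. *If a multiset of $d_t$ neighbors of $t$ has $a$-sum $S_t^*:=\sum_{u\sim t}a_u$, then it contains each neighbor exactly once.*

*Proof.* Give distinct values to the vertices of $\Gamma_0$, and interpolate monotonically along each path. Use equal steps on a path of even length. On a path of odd length, use steps proportional to $3,5,4,1,\dots,1$.

Then $(a_t-a_u)^2=\eta_t+\eta_u$ on all edges, for a function $\eta$ that vanishes on $\Gamma_0$. Up to scale, $\eta$ is $0,1,0,\dots,1,0$ on an even path and $0,9,16,0,1,0,\dots,1,0$ on an odd path. The first statement holds with $h_t=(a_t^2-\eta_t)/2$.

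The second statement holds inside a path, because the two neighbors have different values. At a vertex $t$ of $\Gamma_0$, the neighbors have values $a_t+\delta_u(a_u-a_t)$. Here $u$ ranges over the distinct neighbors of $t$ in $\Gamma_0$, and each $\delta_u>0$ is fixed. Every unwanted multiset thus imposes a nontrivial linear equation on the values at $\Gamma_0$. We choose these values outside finitely many hyperplanes. □

Define
$$e_t=d_t-1,\qquad y_t=e_t+a_t,\qquad z_t=S_t^*+y_te_t-\binom{e_t}2,$$
$$x_t=\theta+y_t\theta^2+z_t\theta^3,\qquad p_t=x_t/q. \tag{4}$$
A vertex of the pool inherits these quantities from its type.

**Theorem 9.** *Let $K$ and $\rho$ be as in Theorem 2, and use the probabilities (4). There is $\theta_0>0$ such that, for all $\theta\in(0,\theta_0]$ and all $n$, every optimal selection in $\Gamma[n]$ with budget $2n|E_\Gamma|$ consists of both directions of the edges of an $n$-lift of $\Gamma$.*

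The proof uses only the girth of $\Gamma$ and the first statement of Proposition 7. We drop the budget and let $T$ maximize
$$qf(T)-\theta^2|T|. \tag{5}$$
It suffices to show that every maximizer of (5) is a lift. Such a maximizer uses exactly the budget. It is then an optimal selection, and every other optimal selection also maximizes (5).

Fix a constant $y^*>\max_t y_t$. For small $\theta$, all $x_t$ are at most $\bar x:=\theta+y^*\theta^2\le2\theta$.

### 5.2 Symmetry and bounded degrees

**Lemma 10.** *For small $\theta$, a maximizer $T$ of (5) contains the reverse of each of its arcs.*

*Proof.* Call an arc of $T$ *unpaired* if its reverse is not in $T$. All cycles of length at most $K$ are even, since $\Gamma$ has no odd cycle shorter than $g$. If $K\le3$, unpaired arcs are useless and the lemma follows. So let $K\ge4$ and $q=1$, and suppose that there are $U>0$ unpaired arcs.

An even cycle without unpaired arcs splits into 2-cycles. In each scenario we may therefore fix an optimal solution in which every cycle of length greater than two has an unpaired arc. Let $u(a)$ be the probability that arc $a$ is used. Let $d(i)$ be the larger of the in-degree and out-degree of $i$ in $T$.

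Deleting an arc cannot improve (5), so $u(a)\ge\theta^2/K$. A vertex succeeds with probability at most $2\theta$, so $d(i)\le2K/\theta$. Using an unpaired arc $(i,j)$ requires a third successful vertex, an out-neighbor of $j$. Thus $\theta^2/K\le8\theta^3d(j)$, which gives $d(j)\ge D_1:=1/(8K\theta)$. Put
$$Q_1(D)=\sum_{d(i)\ge D}d(i),\qquad Q_2(D)=\sum_{d(i)\ge D}d(i)^2 .$$
Then $Q_2(D)\ge D_1U$ for $D\le D_1$.

Let $A_D$ be the set of arcs of $T$ incident with a vertex having $d(i)\ge D$, where $D\ge2$. Every arc has $u(a)\le\bar x^2$. The $d=d(i)$ arcs on the larger side of such a vertex have total usage at most
$$\bar x\big(1-(1-\bar x)^d\big)\le d\bar x^2-c\theta^3d^2,$$
because $d\ge2$ and $d\bar x\le4K$. Each arc is counted at most twice. Moreover, $\bar x^2-\theta^2=O(\theta^3)$ and $|A_D|\le2Q_2(D)/D$. Hence there is a constant $D_0$ such that
$$\sum_{a\in A_D}\big(\theta^2-u(a)\big)\ge c\theta^3Q_2(D)\qquad\text{for } D\ge D_0 .$$

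Call a used cycle *mixed* if it has arcs both inside and outside $A_D$. Deleting $A_D$ loses the usage of its arcs, and at most $K$ further transplants per mixed cycle. By maximality, the expected number of mixed cycles is at least $c\theta^3Q_2(D)/K$.

A mixed cycle is not a 2-cycle, so it has an unpaired arc. It also contains a path $i\to j\to k$ with $d(i)\ge D>\max(d(j),d(k))$. The expected number of mixed cycles is thus at most $4\theta^2U$, and at most $8\theta^3DQ_1(D)$. For $D\ge D_0$ we obtain
$$Q_2(D)\le CU/\theta,\qquad Q_2(D)\le CDQ_1(D).$$

Sum the second inequality over the $l$ values $D=2^hD_0\le D_1$, with $h\ge0$:
$$lD_1U\le C\sum_DDQ_1(D)\le2CQ_2(D_0)\le2C^2U/\theta .$$
This bounds $l$ by a constant. But $l\to\infty$ as $\theta\to0$, a contradiction. □

We can now regard $T$ as an undirected graph $H$ whose edges succeed with probability $q$. Only 2-cycles are needed, so $f(T)=2\,\mathbb E\nu(H)$, where $\nu$ is the matching number of the successful subgraph. The graph $H$ maximizes
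$$\mathcal L(H)=q\,\mathbb E\nu(H)-\theta^2|E(H)|.$$

Each edge of $H$ is used with probability at least $\theta^2/q$, as otherwise we would delete it. A vertex of degree $d\ge1$ therefore satisfies
$$\theta^2\le\bar x\big(1-(1-\bar x)^d\big)/d .$$
The right side decreases in $d$. For a fixed integer $d=\Delta>4y^*+1$, it equals $\theta^2+(2y^*-\frac{\Delta-1}2)\theta^3+O(\theta^4)$, which is less than $\theta^2$ for small $\theta$. So all degrees of $H$ are below $\Delta$.

### 5.3 Optimal selections are lifts

For a finite edge set $Z$, let $\nu(Z)$ be its matching number, and put
$$\mu(Z)=\sum_{Z'\subseteq Z}(-1)^{|Z\setminus Z'|}\nu(Z').$$
Since $\nu$ is additive over components, $\mu$ vanishes on disconnected sets. Möbius inversion gives
$$q\,\mathbb E\nu(H)=\sum_{Z\subseteq E(H)\text{ connected}}\mu(Z)\,q^{|Z|-|V(Z)|+1}\prod_{i\in V(Z)}x_i. \tag{6}$$

The identity $\nu(Z)=\sum_{Z'\subseteq Z}\mu(Z')$ yields the values we need. For paths, and for all trees with at most four edges, $\mu(Z)=(-1)^{|Z|-1}$. For a cycle of length $h$, the value is $-h/2$ if $h$ is even and $(h-1)/2$ if $h$ is odd.

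When degrees are at most $\Delta$, a vertex lies in at most $C^h$ connected sets on $h$ vertices, and each has $|\mu|\le C^h$. Thus, for fixed $h$ and small $\theta$, the terms of (6) that contain a given vertex and have at least $h$ vertices total $O(\theta^h)$ in absolute value.

*Proof of Theorem 9.* We count three kinds of defects of $H$:

- $N_1$ vertices $i$ have degree different from $d_i$;
- there are $N_2$ cycles of length four;
- $N_3$ vertices have the right degree, but do not have one neighbor of each adjacent type.

Delete all edges at the $N_1+N_3$ defective vertices. Between any two adjacent types a matching remains, and we complete it to a perfect matching. This gives a lift $H'$ that differs from $H$ in $O(N_1+N_3)$ edges.

Let $\mathcal L_h$ be the coefficient of $\theta^h$ in $\mathcal L$. It vanishes for $h\le2$. The terms of order six and higher contribute $O(\theta^6(N_1+N_3))$ to $\mathcal L(H)-\mathcal L(H')$. Neither graph has a cycle of length three or five.

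At order three,
$$\mathcal L_3(H)=\sum_i\Big(y_i\deg(i)-\binom{\deg(i)}2\Big).$$
Since $d_i-1<y_i<d_i$, each summand has its unique integer maximum at $\deg(i)=d_i$. So $\mathcal L_3(H)-\mathcal L_3(H')\le-cN_1$.

For the next two orders, let $Y_i$, $E_i$ and $S_i=Y_i-E_i$ be the sums of $y_j$, $e_j$ and $a_j$ over the neighbors $j$ of $i$ in $H$. Table 1 gives the coefficients of $\sum_Z\prod_{i\in V(Z)}x_i$, summed over the subtrees $Z$ of a given size.

| Vertices | Coefficient of $\theta^4$: sum over edges $ij$ of | Coefficient of $\theta^5$: sum over vertices $i$ of |
|---|---|---|
| 2 | $y_iy_j$ | $z_iY_i$ |
| 3 | $e_iy_j+e_jy_i$ | $y_ie_iY_i+z_iE_i+\frac12Y_i^2$ |
| 4 | $e_ie_j$ | $\binom{e_i}2Y_i+y_ie_iE_i+Y_iE_i$ |
| 5 | $0$ | $\binom{e_i}2E_i+\frac12E_i^2$ |

Table 1: Contributions of trees. Sums over all vertices of a function of the type are omitted, since they agree for $H$ and $H'$.

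To obtain the table, count stars by their center, paths on four vertices by their middle edge, and paths on five vertices by their middle vertex. The remaining tree on five vertices is counted by its vertex of degree three, and gives $\binom{e_i}2E_i$. Using $d_i$ in place of the actual degree causes an error $O(N_1)$. Walks of length four that close up cause a further error $O(N_2)$, in the last entry only.

The four rows enter (6) with signs $+,-,+,-$. At order four they sum to $\sum_{ij}a_ia_j$, which equals $\sum_ih_i\deg(i)$ by Lemma 8. Each 4-cycle adds $-2q$. Thus
$$\mathcal L_4(H)-\mathcal L_4(H')=-2qN_2+O(N_1).$$

At order five, the choice of $z_i$ makes the rows sum to
$$\sum_i\Big(S_i^*S_i-\tfrac12S_i^2\Big)=\tfrac12\sum_i(S_i^*)^2-\tfrac12\sum_i(S_i-S_i^*)^2 .$$
Sets that contain a 4-cycle add $O(N_2)$. The second statement of Lemma 8 now gives
$$\mathcal L_5(H)-\mathcal L_5(H')\le-cN_3+O(N_1+N_2).$$

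Altogether,
$$\mathcal L(H)-\mathcal L(H')\le-(c-C\theta)\big(\theta^3N_1+\theta^4N_2+\theta^5N_3\big).$$
For small $\theta$, maximality of $H$ forces $N_1=N_2=N_3=0$. So $H$ is a lift. □

### 5.4 The value of a lift

*Proof of Theorem 2.* Take equally frequent types in $I$, with $r_{tu}=\frac12$ on the edges of $\Gamma$ and $r_{tu}=0$ elsewhere. Use the probabilities (4) and the budget $b=2|E_\Gamma|/|I|$. Then
$$\varphi(\theta)=\sup_n\frac{\mathrm{opt}(\Gamma[n],2n|E_\Gamma|)}{n|I|}. \tag{7}$$
Indeed, a selection in $\Gamma[n]$ within the budget is a design, and the weight $1/(n|I|)$ is feasible for it in (1). Conversely, if $\lambda$ is feasible in (1), then $\lfloor\lambda_Dn|I|\rfloor$ copies of each $D$ fit disjointly into $\Gamma[n]$ within the budget. By Theorem 9, it remains to evaluate (6) for an $n$-lift $H$.

Consider first the trees on at most $g$ vertices. A tree with typed vertices has either $0$ or $n$ locally injective, type-preserving homomorphisms into $H$, and this number does not depend on the lift. Such a map is injective unless it closes a path on $g$ vertices into a cycle of length $g-1$. These trees therefore contribute $nP_0(\theta)+O(\theta^gc_{g-1}(H))$, for a fixed polynomial $P_0$ with rational coefficients.

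Any other connected set on at most $g$ vertices is a cycle of length $g-1$, a cycle of length $g$, or a set on $g$ vertices containing a cycle of length $g-1$. The two kinds of cycles have $\mu=-(g-1)/2$ and $\mu=(g-1)/2$, respectively. Hence
$$q\,\mathbb E\nu(H)=nP_0(\theta)+\frac{q(g-1)}2\,\theta^g\Big(c_g(H)-\big(\theta^{-1}+O(1)\big)c_{g-1}(H)\Big)+O(n\theta^{g+1}).$$

Choose a rational $\theta_0$ small enough for all the preceding estimates, so that in particular $\theta^{-1}+O(1)\ge1$. By Proposition 7, the large parenthesis divided by $n$ has supremum $\xi$ over all lifts. From (7) we obtain
$$\varphi(\theta)=\frac{2P_0(\theta)}{q|I|}+\frac{g-1}{|I|}\,\xi\,\theta^g+O(\theta^{g+1}).$$
Since $\xi=\alpha'+\beta'\Omega$, this is (2). □

*Proof of Corollary 3.* Suppose that an algorithm solves SPlimit, and run it with $\varepsilon=\theta^{g+1}$. By (2), its output determines $\Omega$ within $C\theta$. The constant $C$ is fixed and can be built into a program. Letting $\theta\to0$ computes $\Omega$, which is impossible.

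For rational $\theta$, both $\varphi_s(\theta)$ and $\mathbb E\,\mathrm{opt}(G_N,bN)$ can be computed exactly. So the failure of any of statements 1–3 would solve SPlimit. If statement 4 failed, we could list the upper bounds alongside $\varphi_1,\varphi_2,\dots$ until an upper and a lower bound differ by at most $\varepsilon$. □

## 6 Conclusions

For populations with finitely many types, the comparison between subset recourse and the selection problem has a two-part answer. The loss from using disjoint subsets of size $s$ always tends to zero as $s$ grows. Yet for one fixed set of types with variable success probabilities, no algorithm computes this loss or finds a size that makes it small. The selection model therefore cannot serve as a benchmark of arbitrary certified accuracy for all large populations.

Three questions remain open. First, we have shown that the function $\varphi(\theta)$ is not computable, but not that any single value at a rational $\theta$ is uncomputable. Second, our proof needs arbitrarily small tolerances, and it does not decide whether a fixed accuracy, such as one percent, is attainable for all populations. Third, it needs type-dependent vertex failures. It does not cover a common success probability for all vertices, or failures of arcs alone.

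## Appendix A: One test for all machines

We prove Proposition 5. The notation introduced here is local to the appendix.

A *structure* is a finite nonempty set $X$ with a label on each point and a fixed finite family of partial injections, called *moves*. Fix a finite set of words in the moves and their inverses, including the empty word. The *view* of a point $x$ records, for each of these words $w$, whether $xw$ is defined, whether it equals $x$, and its label.

A *local cost* assigns to each view a number from a fixed finite set of rationals. Its *value* is the infimum of the average cost over all structures. An equation $xu=xw$ in a rule includes the requirement that both sides are defined. It can be checked from a view containing $uw^{-1}$.

### Labels of unbounded length

**Lemma 11.** *There is a local cost with value $-\Omega$ whose labels are binary strings and which is computable in polynomial time. Its value is approached by a sequence of structures along which every moment of the label length is bounded.*

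*Proof.* We may assume that $\mathcal T_k=(W,\kappa)$ has generators $\sigma_1,\dots,\sigma_a$ with $a\ge1$, and that $W\ne\emptyset$. Form a grid with one row per generator and one column per pair $(w,j)$, where $w\in W$ and $0\le j\le|w|$. Number the columns $1,\dots,e$, with those of each word consecutive and ordered by $j$. Write $w[j]$ for the prefix of $w$ of length $j$. Put $m_k=\lceil9^{4ae}/\gamma_k\rceil$.

Fix a machine that, for $k=1,2,\dots$ in turn, prints $\mathcal T_k$ and $m_k$ and then idles for $m_kae+2$ steps. Let $\ell_k$ be the time at which round $k$ ends. Then $\ell_k$ is computable and increasing, and $\ell_k\ge\max(3,m_kae)$. Given $\ell$ in unary, we can decide in polynomial time whether $\ell$ is some $\ell_k$, and recover $\mathcal T_k$ and $m_k$ if so.

A label consists of a *level* $\ell\ge0$, written in unary, and an optional block part. The block part contains:

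- an *index* $k$, written as $\ell_k$ in unary;
- a row $i$ and a column $c$;
- a set $F\subseteq W$ with $\kappa(F)=0$;
- a counter in $\{1,\dots,m_k\}$.

A *corner* is a point with $i=c=1$. A *winner* is a corner of index $k$ with counter $m_k$ and level $\ell_k$.

The moves are $\mathsf R,\mathsf U,\mathsf A,\mathsf B,\mathsf C,\mathsf Q,\mathsf P_1,\mathsf P_2$. We impose the following rules at each point $y$. The first three apply only if $y$ has a block part.

1. The moves $\mathsf R^{\pm1}$ lead to column $c\pm1$ in the same row, and $\mathsf U^{\pm1}$ lead to row $i\pm1$ in the same column, whenever these are in range. They preserve $k$ and $F$. If $i<a$ and $c<e$, then $y\mathsf{RU}=y\mathsf{UR}$.
2. The moves $\mathsf A^{\pm1}$ and $\mathsf B^{\pm1}$ are defined and preserve $k,i,c$. If $c<e$, then $y\mathsf{AR}=y\mathsf{RA}$. If $i<a$, then $y\mathsf{BU}=y\mathsf{UB}$.
3. Let the column be $(w,j)$. If $j=0$, then $y\mathsf B=y$. If letter $j+1$ of $w$ is $\sigma_i^{\pm1}$, then $y\mathsf{RB}=y\mathsf{BA}^{\pm1}\mathsf R$. If $j=|w|$, then $y\mathsf B=y$ exactly when $w\in F$.
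4. If $y$ is a corner with counter $h>1$, then $y\mathsf C$ is a corner with the same index and counter $h-1$.
5. If $y$ has level one, then $y\mathsf Q$ is defined and does not have level one. If $y$ has level $\ell\ge2$, then $y\mathsf P_1$ and $y\mathsf P_2$ are defined and have level $\ell-1$, and $y\mathsf P_1\mathsf P_2^{-1}$ is undefined.

A point is *faulty* if it breaks a rule or has an ill-formed label. An ill-formed label counts as level zero with no block part. The cost of a point is
$$4\cdot\mathbf 1[\text{faulty}]-\mathbf 1[\text{winner}].$$

*Upper bound on the value.* Choose finitely many halting indices and a sufficiently divisible $n=|X|$. For each chosen $k$, take an action of cost zero on a set $X_k$ of $n2^{-\ell_k}m_k$ points.

On $X_k\times[a]\times[e]$, let $\mathsf U$ and $\mathsf R$ be the shifts. Let $\mathsf A$ act by $\sigma_i$ in row $i$, let $\mathsf B$ act by $w[j]$ in column $(w,j)$, and put $F=W_x$. These sets fit disjointly into $X$, because $\sum_{\ell\ge3}\ell2^{-\ell}=1$. Arrange the corners in $\mathsf C$-chains of $m_k$ points.

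For each $\ell\ge1$ up to the largest chosen $\ell_k$, give level $\ell$ to exactly $n2^{-\ell}$ points. For a chosen $k$, use the heads of its chains at level $\ell_k$. All other points have level zero, and rule 5 can be satisfied.

There are no faults, and the fraction of winners is $\sum2^{-\ell_k}$ over the chosen indices. This approaches $\Omega$. The fractions of points with level $\ell$ and with index $k$ are at most $2^{-\ell}$ and $\ell_k2^{-\ell_k}$. A label has length $O(1+\ell+\ell_k)$, so all moments are bounded.

*Lower bound on the value.* Consider a structure with $n$ points, of which $f$ are faulty. Let $f_\ell$ of the faulty points have level $\ell$, and let $f^{(k)}$ have index $k$.

By rule 5, the numbers $n_\ell$ of points at level $\ell$ satisfy $n_1\le n/2+f_1$ and $n_\ell\le n_{\ell-1}/2+f_\ell$ for $\ell\ge2$. Hence
$$n_\ell\le2^{-\ell}n+\sum_{1\le h\le\ell}2^{h-\ell}f_h .$$
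So at most $\Omega n+2f$ winners have a halting index.

Now suppose that $M_k$ does not halt, and let $X_k$ be the set of corners of index $k$. The word $\mathsf U^{i-1}\mathsf A\mathsf U^{1-i}$ induces a partial injection of $X_k$. Extend it to a permutation $\sigma_i$, and write $x[i,c]=x\mathsf U^{i-1}\mathsf R^{c-1}$.

Let $x\in X_k$ have no faulty point of index $k$ within $4ae$ steps along $\mathsf R,\mathsf U,\mathsf A,\mathsf B$ and their inverses. By rules 1 and 2, each corner $x'=xw[j]$ then carries a complete grid of points $x'[i,c]$. These rules also show that $\mathsf A^{\pm1}$ maps row $i$ of this grid to row $i$ of the grid of $xw[j+1]$, when the next letter is $\sigma_i^{\pm1}$. We claim that
$$x[i,c]\,\mathsf B=(xw[j])[i,c]\qquad\text{for } c=(w,j)\text{ and all }i.$$
For $j=0$ this is rule 3. For the induction step, rule 3 gives the claim in the row of the next letter. Commutation of $\mathsf B$ with $\mathsf U$ carries it to the other rows. The last clause of rule 3 now shows that $W_x=F$, so $x$ has cost zero in $\mathcal T_k$.

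A faulty point is within $4ae$ steps of at most $9^{4ae}$ points. Theorem 4 therefore gives $\gamma_k|X_k|\le9^{4ae}f^{(k)}$, and so $|X_k|/m_k\le f^{(k)}$.

From each winner of index $k$, follow $\mathsf C$ until reaching a faulty corner or counter one. These chains are disjoint. Each contains a faulty corner or has $m_k$ corners, so there are at most $2f^{(k)}$ such winners.

In total there are at most $\Omega n+4f$ winners. The average cost is thus at least $-\Omega$. □

### Labels from a finite alphabet

**Lemma 12.** *There is a local cost with finitely many labels and value $-\Omega$.*

*Proof.* Let $W$ now denote the set of words in the views of Lemma 11. We keep the old moves, and give each point a tableau that certifies its cost.

Fix a polynomial-time machine that checks whether a claimed cost is correct for a given view. It has one tape, with a track for each $w\in W$. Its first cell records the claim, and which words are defined and which fix the point. Track $w$ holds the label of $xw$ followed by an end marker, or is blank if $xw$ is undefined. We call the track of the empty word the *own track*.

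For a constant $h$, call the elements of $X\times[h]$ *cells*, and call $(x,1)$ the *origin* of $x$. Each cell carries a symbol from a finite alphabet. The symbol at an origin includes a claim in $\{-1,0,3,4\}$. The new label of $x$ lists the symbols of its $h$ cells.

We add moves $\mathsf E$ (east), $\mathsf N$ (north) and $\mathsf L_w$, for $w\in W$, on the cells. Each is encoded by $h^2$ moves on $X$. When decoding a move, we discard all pairs that share a source or a target with another pair. We also discard the pairs by which $\mathsf E$ or $\mathsf N$ enters an origin. These operations are local.

A non-origin cell at which none of $\mathsf E^{\pm1},\mathsf N^{\pm1}$ is defined is unused. Every other cell $y$ is *faulty* unless it satisfies the following rules.

- **Grid.** If $y\mathsf D$ and $y\mathsf D'$ are defined, where $\mathsf D=\mathsf E^{\pm1}$ and $\mathsf D'=\mathsf N^{\pm1}$, then $y\mathsf{DD}'=y\mathsf D'\mathsf D$.
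- **Computation.** The symbols around $y$ obey the usual window rules for a tableau of the machine. Missing neighbors mark the boundary. The bottom row is a well-formed initial configuration, the head never leaves a row, and the state in the top row is accepting.
- **Input.** At the origin of $x$, the recorded information about the words is true, and $\mathsf L_w$ leads to the origin of $xw$ whenever $xw$ is defined. If $y$ is a bottom cell whose track $w$ is not blank, then the own track of $y\mathsf L_w$ shows the same symbol. If that symbol is a bit, then $y\mathsf{EL}_w=y\mathsf L_w\mathsf E$.

The new cost of $x$ is its claim plus $10|W|$ times the number of its faulty cells.

*Upper bound on the value.* In the structures of Lemma 11, the tableau of $x$ has size polynomial in the lengths of the labels in its view. The maps $x\mapsto xw$ are injective and all moments are bounded, so the average tableau size is bounded. For a large enough constant $h$, all tableaux fit disjointly among the cells, each with its lower left corner at its origin. There are no faults, and the average cost is unchanged.

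*Lower bound on the value.* Suppose that $f$ cells are faulty. Call an origin $o$ *clean* if none of the defined cells $o\mathsf E^i\mathsf N^j$, with $i,j\ge0$, is faulty.

The eastward and northward paths from $o$ are finite, since the moves are injective and never enter $o$. If $o$ is clean, the grid rule fills in the rectangle that they span. It also forbids a move out of any side, because such a move would propagate along that side to one of the two paths. So the rectangle is an accepting tableau. We assign to the corresponding point the string on its own track. All other points receive the empty string.

At most $2f$ origins are not clean. If the eastward path of $o$ has a faulty cell, we recover $o$ from that cell by going west as far as possible. Otherwise the grid rule shows that no cell of this path has a southern neighbor. We then recover $o$ from a faulty cell $o\mathsf E^i\mathsf N^j$ by going south, and then west, as far as possible. Each faulty cell thus accounts for at most two origins.

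If all defined points $xw$ have clean origins, the input rule shows that the tableau of $x$ reads its true view in the decoded structure. Its claim is then correct. At most $2|W|f$ claims are therefore wrong, each by at most 5. The penalty covers these errors, so the average new cost is at least $-\Omega$. □

### Removing the labels

*Proof of Proposition 5.* Start from Lemma 12. Extend each move to a permutation, and mark its original domain by an extra label bit. Encode all labels by a fixed number of bits, so that every bit pattern denotes some label. Replace each bit by a new generator $\sigma$, and read the bit at $x$ as one exactly when $\sigma$ moves $x$.

The bit at $xw$ is determined by whether $w\sigma w^{-1}$ fixes $x$. So the cost at $x$ depends only on which words of a fixed finite set fix $x$.

Every action decodes to a structure with the same average cost. Conversely, two disjoint copies of any structure arise from an action on $X\times\{0,1\}$, in which $\sigma$ flips the second coordinate wherever its bit is one. The infimum over actions is therefore $-\Omega$. An increasing rational affine map brings all costs into $[0,1]$ and gives the required test. □
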